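# A Combinatorial Stability Bound for Subspace Estimation from Canonical Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many digits of accuracy can be lost when a random subspace of fixed dimension is estimated from noisy canonical projections. Every sampling pattern that meets the condition for identifiability with relative margin $\gamma$ loses at most $\gamma^{-1}$ times a polylogarithmic number of digits. Some patterns lose order $\gamma^{-1}$ digits, and some with no margin amplify noise exponentially in the ambient dimension. The upper bound yields deterministic sampling conditions for noisy matrix completion that come arbitrarily close to the noiseless ones.

## I. Introduction

This paper gives an error bound for subspace estimation that can be read off the sampling pattern. Let $\mathbb U\subset\mathbb R^m$ have dimension $r<m$. A *pattern* is a list of $N\ge2$ sets $\Omega_1,\dots,\Omega_N$ that cover $[m]=\{1,\dots,m\}$. Write $\mathbb U_i$ for the projection of $\mathbb U$ onto the coordinates in $\Omega_i$. We observe
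$$V_i=U_i+Z_i,\tag{1}$$
where $U_i$ is an unknown basis of $\mathbb U_i$ and $Z_i$ is noise. The task is to recover $\mathbb U$ from the subspaces $\mathbb V_i=\operatorname{span}V_i$.

Call a pattern *minimal* if $N=m-r$, every $|\Omega_i|=r+1$, and any $k\ge1$ of the sets cover at least $k+r$ coordinates. Without noise, such a pattern identifies almost every subspace [2]. Srivastava and Pimentel-Alarcón [1] bounded its error under noise in terms of the smallest singular value $\sigma(B)$ of a matrix built from the data. They saw $\sigma(B)$ shrink as $m-r$ grows, at a rate that depends strongly on the pattern. They asked for bounds that avoid $\sigma(B)$ and deteriorate slowly with $m-r$.

Our answer uses one combinatorial parameter. For $Q\subset[N]$ let $\Omega_Q=\bigcup_{i\in Q}\Omega_i$. For partitions $\mathcal P$ of $[N]$ define
$$c(\mathcal P)=\sum_{Q\in\mathcal P}|\Omega_Q|-m,\qquad \rho=\min_{|\mathcal P|\ge2}\frac{c(\mathcal P)}{|\mathcal P|-1}.\tag{2}$$
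We call $\rho$ the *strength* of the pattern. It is a multivariate mutual information and can be computed in polynomial time [5]. A generic $r$-dimensional subspace is identifiable exactly when $\rho\ge r$ [2], [4]. The *margin* is $\gamma=1-r/\rho$.

**Example 1.** In a minimal pattern $|\Omega_Q|\ge|Q|+r$. Hence $c(\mathcal P)\ge r(|\mathcal P|-1)$, with equality for the partition into singletons, and so $\gamma=0$. A pattern that is minimal for dimension $r+1$ has one more coordinate in each projection. When it is used for dimension $r$, its margin is $1/(r+1)$.

We work under the following conditions, where $\sigma(\cdot)$ denotes the smallest singular value.

> **A1.** The pattern has strength $\rho>r$.
>
> **A2.** $\mathbb U$ is spanned by $U=U_0+\varsigma G$, where $\|U_0\|\le1$, $0<\varsigma\le1$, and $G$ is an $m\times r$ standard Gaussian matrix.
>
> **A3.** $\|Z_i\|\le\epsilon$ and $\sigma(V_i)\ge\delta>0$ for every $i$.

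Condition **A1** is the identifiability condition with a strict inequality. It asks for no randomness, expansion or regularity of the pattern. In **A2**, taking $U_0=0$ gives a uniformly random subspace. Other choices give a slight perturbation of an arbitrary subspace, however coherent, as in smoothed analysis [16]. The noise in **A3** may be adversarial.

**In this paper** the estimator $\hat{\mathbb U}$ is spanned by $r$ lowest eigenvectors of the quadratic form $\sum_i\operatorname{dist}(x_{\Omega_i},\mathbb V_i)^2$, as in [6]. For minimal patterns this is the estimator of [1]. Its error is governed by the least number $\kappa$ such that
$$\operatorname{dist}(x,\mathbb U)^2\le\kappa^2\sum_i\operatorname{dist}(x_{\Omega_i},\mathbb U_i)^2\quad\text{for all }x\in\mathbb R^m.\tag{3}$$
For minimal patterns, $\kappa$ is the noiseless value of $1/\sigma(B)$. We measure error by the chordal distance $d_{\mathbb G}(\mathbb U,\hat{\mathbb U})=\|\Pi_{\mathbb U}-\Pi_{\hat{\mathbb U}}\|_F/\sqrt2$, where $\Pi$ denotes orthogonal projection. The letter $C$ denotes absolute constants, and logarithms are natural.

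> **Theorem 1.** Let **A1**–**A2** hold and let $0<\alpha<1$. With probability at least $1-\alpha$,
> $$\kappa\le\exp\Big(\frac C\gamma\log^5\frac{mN}{\alpha\varsigma}\Big).\tag{4}$$
> All data that satisfy **A3** then give $d_{\mathbb G}(\mathbb U,\hat{\mathbb U})\le2\sqrt{rN}\,\kappa\,\epsilon/\delta$.

The proof is in Section III. In words, any fixed margin limits the loss to polylogarithmically many digits, for every pattern. The next result, proved in Section IV, shows that the margin is needed and that the factor $1/\gamma$ is correct.

> **Theorem 2.** Let $r\ge2$ and let $\mathbb U$ be uniformly random. There are absolute constants $c_0,k_0>0$, and a constant $C_r$ depending only on $r$, such that:
>
> (a) For every $k\ge1$, some minimal pattern with $m=r+4k$ has $\kappa\ge e^{c_0k}$ with probability at least $1-C_re^{-c_0k}$.
>
> (b) For all $k\ge k_0$ and $d\ge1$, some pattern with $N\le m\le r+2^d(8k+10)$ and $\rho\ge r+1/(4k+3)$ has $\kappa\ge e^{c_0kd}$ with probability at least $1-C_re^{-c_0kd}$.

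Section IV also shows that no estimator can avoid the factor $\kappa$. Fix $r\ge2$, with $\gamma$ small and $\gamma m$ large. Consider patterns of margin at least $\gamma$ with at most $m$ coordinates and at most $m$ projections. The worst typical value of $\log\kappa$ among them lies between constant multiples of $\gamma^{-1}\log(\gamma m)$ and $\gamma^{-1}\log^5m$.

Our last result concerns matrix completion, where each projection is seen through a single vector. Let $X=U[y_1,\dots,y_N]$, where the $y_i\in\mathbb R^r$ are standard Gaussian vectors, independent of each other and of $U$. Column $i$ is observed on $\Omega_i$.

> **A4.** Every $|\Omega_i|=r+1<m$. For some number $\rho_0>r$ there is a probability distribution on groups $\mathcal G\subset[N]$ such that each $(\Omega_i)_{i\in\mathcal G}$ is a pattern of strength at least $\rho_0$, and $\Pr(i\in\mathcal G)\le1/\rho_0$ for every $i$.

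This is a deterministic condition on the pattern. Its limiting case $\rho_0=r$ includes $r$ disjoint minimal groups, which is the block condition for finite completability in [3, Lemma 1].

> **Theorem 3.** Let **A2** and **A4** hold, and put $\gamma=1-r/\rho_0$. Fix $\epsilon>0$, $R\ge1$ and $0<\alpha<1$. With probability at least $1-\alpha$, every matrix $X'$ of rank at most $r$ that has $\|X'\|_F\le R$ and is within $\epsilon$ of $X$ on each observed entry satisfies
> $$\|X'-X\|_F\le\epsilon\,\exp\Big(\frac C{\gamma^2}\log^6\frac{mNR}{\alpha\varsigma}\Big).$$

The proof is in Section V. The statement is global, in that $X'$ is not assumed to be near $X$.

**Example 2.** By [3, Corollary 1], $r+1$ disjoint minimal groups guarantee unique completion without noise. If each of $r+1$ disjoint groups has strength strictly above $r$, then **A4** holds with the uniform distribution on them.

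## II. Motivation

Reconstruction from canonical projections underlies deterministic results on matrix completion [3], subspace clustering with missing data [7], tensor completion from fibers [8], and quantum state tomography [6]. Their sampling conditions are counting conditions, which certify uniqueness for exact data. A stated aim of [1] was to carry results of this kind over to noisy data. The closest existing guarantees are of four types.

❶ The bound of [1] and its 2026 extension to larger projections [6] apply at the identifiability threshold. Both contain a smallest nonzero singular value that is left unestimated.

❷ Explicit bounds are known for blocks that can be assembled one after another [9] and for rank one [12].

❸ Other completion guarantees require incoherence, together with spectral conditions on the pattern [10], [11] or uniformly random sampling [13].

❹ Smallest singular values have been bounded for structured matrices with independent entries [14] and for certain matrices with polynomial entries [15]. In our problem a random row of $U$ may be reused in any number of equations.

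> We know of no earlier subexponential bound that holds for all patterns just above the identifiability threshold. Theorem 2 shows that the noiseless conditions cannot be used unchanged. Theorems 1 and 3 show that an arbitrarily small fixed margin repairs them.

Several ingredients below are classical. Lemma 2 is a form of the rank formulas of Lovász [17] and Whiteley [4]. Differentiating a constraint and pairing it with a stress is a standard device in rigidity theory [18]. Lemma 5 was suggested by the use of low-rank commutators in the theory of displacement structure [20].

## III. Proof

We first reduce the error to $\kappa$ (Lemma 1). Next we study linear dependencies among the constraints, called stresses. A positive margin forces many stresses to cross every partition of the projections (Corollary 1). If $\kappa$ is very large, some vector far from $\mathbb U$ nearly agrees with every projection. Its local coefficients nearly map stresses to stresses (Lemma 4). This gives a cut that few stresses cross (Lemma 5), and repeated cuts give a partition that contradicts Corollary 1. Lemma 3 accounts for the dependence of these cuts on $U$.

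Separating one projection from the others in (2) shows that $|\Omega_i|\ge\rho$. Hence $\dim\mathbb U_i=r$ almost surely.

**Lemma 1.** *Under **A3**, $d_{\mathbb G}(\mathbb U,\hat{\mathbb U})\le2\sqrt{rN}\kappa\epsilon/\delta$.*

*Proof.* Since $\mathbb U_i$ and $\mathbb V_i$ have equal dimension,
$$\|\Pi_{\mathbb U_i}-\Pi_{\mathbb V_i}\|=\|(\mathrm{Id}-\Pi_{\mathbb U_i})Z_iV_i^\dagger\|\le\epsilon/\delta.$$
Let $a(x)$ be the square root of the sum in (3), and define $\hat a(x)$ likewise with $\mathbb V_i$. On unit vectors, $|a-\hat a|\le\sqrt N\epsilon/\delta$. Since $a$ vanishes on $\mathbb U$, the Courant–Fischer theorem gives $\hat a\le\sqrt N\epsilon/\delta$ on unit vectors of $\hat{\mathbb U}$. These vectors therefore lie within $2\sqrt N\kappa\epsilon/\delta$ of $\mathbb U$. Sum the squared distances over an orthonormal basis of $\hat{\mathbb U}$. ∎

### A. Stresses

Let $u_v\in\mathbb R^r$ be row $v$ of $U$. For any set of pairs $I\subset[N]\times[m]$, let $N(I)$ and $m(I)$ count the indices $i$ and $v$ that occur in $I$. Define a linear map on $\mathbb R^I$ by
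$$M_I\,\omega=\Big(\big(\textstyle\sum_i\omega_{iv}\big)_v,\ \big(\sum_v\omega_{iv}u_v\big)_i\Big).\tag{5}$$
A *stress* is an element of $\ker M_I$. Let $s(I)$ be the dimension of this kernel over the field $\mathbb R(U)$ of rational functions. Almost surely it is also the dimension at the sampled $U$.

Stresses on disjoint sets are independent. Therefore, for $I'\subset I$,
$$\lambda(I',I):=s(I)-s(I')-s(I\setminus I')\ge0.$$
This is the number of stresses that cross the cut. For $Q\subset[N]$, write $I|_Q$ for the pairs of $I$ with $i\in Q$.

The kernel of $M_I^{\mathsf T}$ corresponds to the solutions $(x,\theta)$ of the equations $x_v=\langle u_v,\theta_i\rangle$, $(i,v)\in I$. Taking all $\theta_i$ equal gives $r$ independent solutions, so
$$s(I)\ge|I|-m(I)-r\,(N(I)-1).\tag{6}$$
Call a nonempty set $I$ *rigid* if equality holds.

**Lemma 2.** *The indices $i$ that occur in $I$ can be partitioned into classes $Q$ such that every $I|_Q$ is rigid and $s(I)=\sum_Qs(I|_Q)$.*

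*Proof.* Work over $\mathbb R(U)$. If $I$ is not rigid, some solution $(x,\theta)$ has a coordinate $a$ for which the $\theta_{ia}$ are not all equal. Differentiate $x_v=\langle u_v,\theta_i\rangle$ with respect to $U_{v'a}$, and sum against a stress $\omega$. By (5) the derivatives of $x$ and $\theta$ cancel, which leaves $\sum_i\omega_{iv'}\theta_{ia}=0$.

Thus the diagonal map $\omega_{iv}\mapsto\theta_{ia}\omega_{iv}$ preserves $\ker M_I$. The kernel then splits along the level sets of $i\mapsto\theta_{ia}$. Apply induction on $N(I)$ to each level set. ∎

The *skeleton* $I(\mathcal P)$ of a partition consists of the pairs $(\min Q,v)$, where $Q\in\mathcal P$ and $v$ lies in both $\Omega_Q$ and $\Omega_{Q'}$ for some other part $Q'$. A coordinate shared by $k\ge2$ parts contributes $k$ pairs to the skeleton and $k-1$ to $c(\mathcal P)$. Hence $|I(\mathcal P)|\le2c(\mathcal P)$.

**Corollary 1.** *Let $\mathcal P$ refine $\mathcal P'$, where $|\mathcal P'|\ge2$, and let $I=I(\mathcal P)$. Then*
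$$s(I)-\sum_{Q\in\mathcal P'}s(I|_Q)\ge\gamma\,c(\mathcal P').$$

*Proof.* Every part of $\mathcal P$ is represented in $I$, because $\rho>0$. Apply Lemma 2 to each $I|_Q$ with $Q\in\mathcal P'$, and replace each representative by its part of $\mathcal P$. This gives a partition $\mathcal Q$ of $[N]$ that refines $\mathcal P'$. Its sets $I|_Q$ are rigid, and they carry the same total number of stresses as those of $\mathcal P'$.

We have $\sum_{Q\in\mathcal Q}m(I|_Q)-m(I)=c(\mathcal Q)$. By (6) and (2), the difference in the statement is therefore at least
$$c(\mathcal Q)-r(|\mathcal Q|-1)\ge\gamma\,c(\mathcal Q)\ge\gamma\,c(\mathcal P').\qquad∎$$

### B. Polynomials chosen after seeing $U$

We use the Carbery–Wright inequality [19]. A nonzero polynomial $\pi$ of degree $d\ge1$ in independent Gaussian variables satisfies $\Pr\big(|\pi|\le\zeta^d(\mathbb E\pi^2)^{1/2}\big)\le Cd\zeta$ for all $\zeta>0$.

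**Lemma 3.** *Let $\tau(U)$ be the vector of signs of $F\ge1$ fixed polynomials of degree at most $\bar d$. Assign to each sign vector $\tau$ a nonzero polynomial $\pi_\tau$ with integer coefficients and degree $d_\tau\le\bar d$. Then for $0<\zeta<1$,*
$$\Pr\Big(|\pi_{\tau(U)}(U)|<(\varsigma\zeta^3/9)^{d_{\tau(U)}}\Big)\le CF\bar d^{\,2}\zeta.$$

*Proof.* Let $G'$ be an independent copy of $G$, and put $U(\varphi)=U_0+\varsigma(G\cos\varphi+G'\sin\varphi)$. For each $\varphi$, the matrices $U(\varphi)$ and $U(\varphi+\pi/2)$ are independent copies of $U$.

Fix $G$ and $G'$. On this circle, each of the $F$ polynomials either vanishes identically or has at most $2\bar d$ zeros. So at most $4F\bar d$ sign vectors occur. For each of them, $|\pi_\tau(U(\varphi))|=|g_\tau(e^{\mathrm i\varphi})|$, where $g_\tau$ is a complex polynomial of degree at most $2d_\tau$.

If $e^{\mathrm i\varphi}$ is at distance at least $\zeta$ from all roots of $g_\tau$, factoring gives
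$$|g_\tau(e^{\mathrm i\varphi'})|\le(3/\zeta)^{2d_\tau}|g_\tau(e^{\mathrm i\varphi})|\quad\text{for all }\varphi'.$$
The same is trivially true if $g_\tau=0$. The excluded angles make up a fraction at most $8F\bar d^{\,2}\zeta$ of the circle. Average over $\varphi$, and let $U'$ be an independent copy of $U$. Except with probability $8F\bar d^{\,2}\zeta$,
$$|\pi_{\tau(U)}(U')|\le(3/\zeta)^{2d_{\tau(U)}}|\pi_{\tau(U)}(U)|.$$

Now condition on $U$ and write $\tau=\tau(U)$. The Hermite coefficient belonging to a monomial of top degree shows that $\mathbb E\,\pi_\tau(U')^2\ge\varsigma^{2d_\tau}$. Carbery–Wright gives $|\pi_\tau(U')|\ge(\varsigma\zeta)^{d_\tau}$, except with probability $C\bar d\zeta$. For $d_\tau=0$ this bound always holds. Combine the two inequalities. ∎

### C. An approximate solution

Set
$$L=\Big\lceil C_0\log\frac{mN}{\alpha\varsigma}\Big\rceil,\quad P=e^L,\quad T=\Big\lceil\frac{10^5L^4}\gamma\Big\rceil,\quad K=e^{LT}.\tag{7}$$
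Integrality in (2) gives $\gamma\ge1/(mN)$. We can therefore take the absolute constant $C_0$ so large that $mN/(\alpha\varsigma)$ and $LT+2$ are both at most $P^{1/1000}$. We will prove that $\kappa\le K$.

Put $\theta_1=0$. Let $\Phi$ map $(x,\theta_2,\dots,\theta_N)$ to the list of residuals $x_v-\langle u_v,\theta_i\rangle$, for $i\in[N]$ and $v\in\Omega_i$. Its domain has dimension at most $mN$.

Given $x$, choose all $N$ vectors $\theta_i$ by least squares. Then subtract $U\theta_1$ from $x$ and $\theta_1$ from every $\theta_i$, which does not change the residuals. This shows that $\kappa\le1/\min_{\|\xi\|=1}\|\Phi\xi\|$.

For a standard basis vector $b$, define
$$\xi=(x,\theta_2,\dots,\theta_N)=K^{-1}\big(\Phi^{\mathsf T}\Phi+K^{-2}\,\mathrm{Id}\big)^{-1}b.\tag{8}$$
We always have $\|\xi\|\le K$ and $\|\Phi\xi\|\le1$. If $\kappa>K$, the matrix applied to $b$ in (8) has norm at least $K/2$. Some $b$ then gives $\|\xi\|\ge K/(2\sqrt{mN})$.

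Fix $b$. For *all* pairs $(i,v)\in[N]\times[m]$, put
$$f_{iv}=x_v-\langle u_v,\theta_i\rangle .$$
Thus $|f_{iv}|\le1$ when $v\in\Omega_i$. The $f_{iv}$ and the entries of $\xi$ are rational functions of $U$ with a common positive denominator. Numerators and denominator have degree at most $2mN$.

Draw $w$ independently and uniformly from the unit sphere of $\mathbb R^r$, and put $t_i=\langle w,\theta_i\rangle$. Let $\partial_v$ denote the derivative with respect to $u_v$ in direction $w$. Call $(U,w)$ *typical* if:

- **T1.** Every $\|u_v\|\le P$, and every $M_I$ has its generic rank.
- **T2.** $\|\theta_i-\theta_j\|\le P|t_i-t_j|$ for all $i,j$.
- **T3.** $|\partial_{v'}g|\le P|g|$ for all $v'$, whenever $g$ is some $f_{iv}$ or an entry of some $\theta_i-\theta_j$.

Markov's inequality handles **T1**. Each instance of **T2** fails with probability at most $\sqrt r/P$. For **T3**, restrict $g$ to the line of differentiation. Unless $g$ vanishes on that line, $|g'/g|$ is at most the sum of the reciprocal distances to its complex zeros and poles, of which there are at most $4mN$. Failure thus requires being within $4mN/P$ of one of them, which has probability at most $32(mN)^2/(\varsigma P)$. Altogether, $(U,w)$ is typical except with probability $P^{-1/2}$.

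For the next two lemmas, fix a typical $(U,w)$, a set $I$ of $n$ pairs, an index $o\in[N]$, and numbers $h,H>0$ such that
$$|t_i-t_o|\le h\quad\text{and}\quad|f_{iv}|\le he^{-H}\qquad\text{for all }(i,v)\in I.\tag{9}$$
Write $M=M_I$, and note that $\|M\|\le P^2$. Let $\Delta$ be the diagonal matrix on $\mathbb R^I$ with entries $z_{iv}=(t_i-t_o)/h\in[-1,1]$.

**Lemma 4.** *Every $\omega\in\mathbb R^I$ satisfies $\|M\Delta\omega\|\le P^5\big(\|M\omega\|+e^{-H}\|\omega\|\big)$.*

*Proof.* Write $M\omega=((a_v)_v,(b_i)_i)$. The second block of $M\Delta\omega$ consists of the vectors $b_i(t_i-t_o)/h$, so its norm is at most $\|M\omega\|$.

For the first block, apply $\partial=\partial_{v'}$ to the identity $f_{iv}=f_{ov}-\langle u_v,\theta_i-\theta_o\rangle$ and sum against $\omega$:
$$\sum_i\omega_{iv'}(t_i-t_o)=\sum_va_v\,\partial f_{ov}-\sum_i\langle b_i,\partial(\theta_i-\theta_o)\rangle-\sum_{(i,v)\in I}\omega_{iv}\,\partial f_{iv}.$$
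For $(i,v)\in I$, conditions **T1**, **T2** and (9) give $\|\theta_i-\theta_o\|\le Ph$ and $|f_{ov}|\le2P^2h$. By **T3**, the right side has absolute value at most
$$\sqrt n\,h\big(3P^3\|M\omega\|+Pe^{-H}\|\omega\|\big).$$
Divide by $h$, and take the Euclidean norm over the at most $n\le P$ coordinates $v'$. ∎

### D. Cuts that few stresses cross

Order $I$ by increasing $|t_i-t_o|$, breaking ties lexicographically. In a matrix whose columns are a basis of $\ker M$, the rows indexed by $I'$ have rank $s(I)-s(I\setminus I')$. Let $B_-$ be the row basis chosen greedily in this order, and $B_+$ the one chosen greedily in the reverse order. Every initial segment $I'$ then satisfies
$$|B_+\setminus I'|-|B_-\setminus I'|=\big(s(I)-s(I')\big)-s(I\setminus I')=\lambda(I',I).\tag{10}$$

For each sign, the columns of $M$ outside $B_\pm$ form a basis of its column space. Together with the lexicographically first generic row basis of $M$, they define a minor $\pi_\pm$. These two minors are nonzero integer polynomials in $U$ of degree at most $n$. As polynomials, they depend only on $I$ and its order.

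**Lemma 5.** *Suppose that $Y\ge1$, that $H\ge100\max(Y,L)$, and that*
$$|\pi_+(U)|\ge P^{-n},\qquad|\pi_-(U)|\ge P^{-n}.\tag{11}$$
*Let $I(y)=\{(i,v)\in I:|t_i-t_o|\le yh\}$. Then some $y\in[e^{-Y},e^{-Y/2}]$ satisfies*
$$\lambda(I(y),I)\le6000\,nL^2/H.$$

*Proof.* We may assume $s(I)>0$. Let $W$ and $W_\perp$ be orthonormal bases of $\ker M$ and of its orthogonal complement. Put
$$q=\Big\lfloor\frac H{50(Y+L)}\Big\rfloor\ge1,\qquad D=(\Delta^2+e^{-2Y}\mathrm{Id})^q.$$
Then $qL\le H/50$ and $H/(200L)\le qY\le H/50$. The eigenvalues of $D$ lie in $[e^{-2qY},e^{qY}]$. We bound
$$\Psi=\log\det(W^{\mathsf T}DW)+\log\det(W^{\mathsf T}D^{-1}W)$$
from both sides.

*Upper bound.* Since $MW=0$, Lemma 4 and induction give $\|M\Delta^jW\|+e^{-H}\le(2P^5)^je^{-H}$. The coefficients of $D$ as a polynomial in $\Delta$ sum to at most $2^q$. Hence
$$\|MDW\|\le P^{11q}e^{-H}\le e^{-3H/4}.$$

By (11), the product of the nonzero singular values of $M$ is at least $P^{-n}$. Each of them is at most $P^2$. So the number $d$ of them below $e^{-H/4}$ is at most $12nL/H$.

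Let $E=W_\perp^{\mathsf T}DW$. Since $(MW_\perp)E=MDW$, at most $d$ singular values of $E$ exceed $e^{-H/2}$. The Schur complement formula gives
$$W^{\mathsf T}DW=(W^{\mathsf T}D^{-1}W)^{-1}+E^{\mathsf T}(W_\perp^{\mathsf T}DW_\perp)^{-1}E.$$
Therefore all but at most $d$ eigenvalues of $(W^{\mathsf T}D^{-1}W)(W^{\mathsf T}DW)$ are at most $1+e^{4qY-H}\le2$. All of them are at most $e^{3qY}$. Thus $\Psi\le3qYd+n$.

*Lower bound.* Let $M'$ consist of the rows of $M$ used in $\pi_\pm$. Complementary minors of an orthogonal matrix have equal absolute value, so
$$|\det W_{B_\pm}|=\frac{|\pi_\pm(U)|}{\det(M'M'^{\mathsf T})^{1/2}}\ge P^{-3n}.$$
Expand the two determinants in $\Psi$ by Cauchy–Binet. Keep only the term $B_+$ in the first and the term $B_-$ in the second. With (10) this gives
$$\Psi+12nL\ge\sum_{a\in B_+}\log D_{aa}-\sum_{a\in B_-}\log D_{aa}=q\int_0^1\lambda(I(y),I)\,\frac{2y\,dy}{y^2+e^{-2Y}}.$$
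The integrand is nonnegative, and the weight is at least $1/y$ for $y\ge e^{-Y}$. Let $\lambda_*$ be the minimum of $\lambda(I(y),I)$ on $[e^{-Y},e^{-Y/2}]$. The right side is then at least $q\lambda_*Y/2$.

Combining the two bounds yields
$$\lambda_*\le6d+\frac{26nL}{qY}\le\frac{6000\,nL^2}H.\qquad∎$$

We now apply these cuts repeatedly. Fix an integer $p^*\in[2,LT]$. Call a set of pairs *finished* if its values $t_i$ have diameter at most $e^{p^*}$. A *round* treats each unfinished set $I$ as follows, with all ties broken lexicographically.

1. Find the least integer $p_0\ge p^*-2$ such that, for some index $o$ occurring in $I$, at least $|I|/16$ pairs satisfy $|t_i-t_o|\le e^{p_0}$. Fix this $o$, and start with $I'=I$ and $p=LT+1$.
2. While $p\ge p_0+2$, put $h=e^p$ and $Y=2\lceil(p-p_0)/400\rceil$. Among the sets $I'(y)$ with $y\in[e^{-Y},e^{-Y/2}]$, choose one that minimizes $\lambda(I'(y),I')$. Set $I'\setminus I'(y)$ aside, replace $I'$ by $I'(y)$, and lower $p$ by $Y/2$.
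3. Replace $I$ by the nonempty sets that were set aside and the final $I'$.

**Corollary 2.** *Let $(U,w)$ be typical, and suppose $|f_{iv}|\le e^{p^*-2-T}$ on a set $I_0$. Within $L$ rounds, with at most $L$ cuts per set in each round, the procedure partitions $I_0$ into finished sets $F$. If (11) holds at every cut, then*
$$s(I_0)-\sum_Fs(F)\le0.06\,\gamma\,|I_0|.$$

*Proof.* Each cut multiplies $p-p_0$ by at most $1-1/400$. So a round makes at most $400\log(LT+1)+1\le L$ cuts in each set.

Since $Y\le p-p_0$, the pairs within $e^{p_0}$ of $t_o$ are never set aside. Each set that is set aside therefore has size at most $15|I|/16$.

The final $I'$ lies within $e^{p_0+1}$ of $t_o$. If $p_0=p^*-2$, it is finished. Otherwise it is covered by $15$ intervals of length $e^{p_0-1}$. By minimality of $p_0$, each of these holds fewer than $|I|/16$ pairs. Unfinished sets thus shrink by a factor $15/16$ in each round, and $L$ rounds suffice.

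Initially $|t_i-t_o|\le2K\le e^{LT+1}$, and each cut preserves the bound $|t_i-t_o|\le e^p$. So (9) holds at every cut with $H=p-p^*+2+T$. We have $H\ge T+p-p_0\ge100\max(Y,L)$.

The left side of the claimed inequality is the sum of $\lambda$ over all cuts. By Lemma 5 it is at most $L^2\cdot6000\,|I_0|L^2/T\le0.06\,\gamma|I_0|$. ∎

We can now finish the argument.

*Proof (Theorem 1).* Let $J=\lceil\log_2(mN)\rceil\le L/8$. For $0\le j\le J$, let $\mathcal P_j$ be the partition of $[N]$ into the components of the graph that joins $i$ and $i'$ when $|t_i-t_{i'}|\le e^{2jT}$. Each $\mathcal P_j$ refines $\mathcal P_{j+1}$.

Suppose $\mathcal P_J$ has at least two parts. Then $c(\mathcal P_J)\ge1$, while $c(\mathcal P_0)<2^J$. So there is a first $j<J$ with $c(\mathcal P_j)\le2c(\mathcal P_{j+1})$. In this case run the procedure on $I_0=I(\mathcal P_j)$ with $p^*=2(j+1)T$.

Every choice in this construction is determined by the relative order of the numbers $|t_i-t_{i'}|$ and $e^0,\dots,e^{LT+1}$. This includes the minimization of $\lambda$, which is defined by generic ranks. Given $w$, that order is determined by the signs of at most $(N^2+LT+2)^2$ polynomials in $U$, each of degree at most $4mN$.

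The procedure meets at most $2L^2mN$ minors $\pi_\pm$. Apply Lemma 3 with $\zeta=P^{-1/4}$ to each position in this list, using the polynomial $1$ when the position is not reached. Since $\varsigma\zeta^3/9\ge1/P$, condition (11) holds at all cuts, except with probability $P^{-1/5}$.

Assume this, and assume that $(U,w)$ is typical. If $(i,v)\in I_0$, then $v\in\Omega_{i'}$ for some $i'$ in the same part of $\mathcal P_j$ as $i$. Hence
$$|f_{iv}|\le|f_{i'v}|+P^2|t_i-t_{i'}|\le1+P^2Ne^{2jT}\le e^{p^*-2-T}.$$
Every finished set lies in $I_0|_Q$ for a single part $Q$ of $\mathcal P_{j+1}$. Corollaries 1 and 2 now give
$$\gamma\,c(\mathcal P_{j+1})\le s(I_0)-\sum_Fs(F)\le0.06\,\gamma|I_0|\le0.24\,\gamma\,c(\mathcal P_{j+1}),$$
which is impossible.

So $\mathcal P_J$ has one part, and $|t_i-t_1|\le NK^{1/4}$ for all $i$. By **T1** and **T2**, $\|\theta_i\|\le P^2K^{1/4}$ and $|x_v|\le1+P^3K^{1/4}$. Therefore $\|\xi\|<K/(2\sqrt{mN})$.

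This holds for all choices of $b$, except with probability $mN(P^{-1/2}+P^{-1/5})\le\alpha$. Then $\kappa\le K$, which is (4). Lemma 1 gives the error bound. ∎

## IV. Margin and Sampling

We first check that $\kappa$ is a property of the problem and not of our estimator. Choose a unit vector $x\perp\mathbb U$ that attains equality in (3). Write $x_{\Omega_i}=U_{\Omega_i}\theta_i+z_i$, where $\sum_i\|z_i\|^2=\kappa^{-2}$. For a unit vector $w\in\mathbb R^r$, the matrix $U'=U+\epsilon\kappa\,xw^{\mathsf T}$ satisfies
$$U'_{\Omega_i}=U_{\Omega_i}(\mathrm{Id}+\epsilon\kappa\,\theta_iw^{\mathsf T})+\epsilon\kappa\,z_iw^{\mathsf T}.$$
For small $\epsilon$, exact data from $\operatorname{span}U'$ are thus also data of the form (1) from $\mathbb U$, with noise at most $\epsilon$. The two subspaces are at distance at least $\epsilon\kappa/(\|U\|^2+\epsilon^2\kappa^2)^{1/2}$. Every estimator errs by at least half of this on one of them.

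We now build the patterns of Theorem 2, taking $U$ standard Gaussian. Given a multigraph, create one coordinate for each edge and $r-2$ *common* coordinates. Give node $i$ the set $\Omega(i)$ consisting of its edges and the common coordinates. Then $c(\mathcal P)$ is the number of edges between parts plus $(r-2)(|\mathcal P|-1)$.

Condition on the common rows of $U$, and place a point $\theta_i$ for each node in the plane orthogonal to those rows. The other rows project to independent standard Gaussian vectors in this plane. Define the energy
$$\mathcal E=\sum_{\text{edges }v=ij}\langle u_v,\theta_i-\theta_j\rangle^2.$$
To *attach* a new node to $A$ and $B$ means to join it to each by one edge. The new node can be placed at no cost in energy. Its position is the intersection of two independent, uniformly oriented lines through $\theta_A$ and $\theta_B$.

A *ladder* of length $k$ on $(A_0,B_0)$ attaches both $A_j$ and $B_j$ to $A_{j-1}$ and $B_{j-1}$, for $j=1,\dots,k$.

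**Lemma 6.** *There are absolute constants $\mu\in(0,1/2)$ and $\beta<1$ such that the placement of a ladder at no cost in energy satisfies*
$$\mathbb E\,\|\theta_{A_k}-\theta_{B_k}\|^{-\mu}=\beta^k\|\theta_{A_0}-\theta_{B_0}\|^{-\mu}.$$

*Proof.* Identify the plane with $\mathbb C$. Let $S$ be the intersection of random lines through $0$ and $1$, and let $S'$ be an independent copy. By similarity, the successive ratios of distances along the ladder are independent copies of $|S-S'|$.

Condition on the first line $e^{\mathrm i\varphi}\mathbb R$. The law of $S$ is the harmonic measure of this line seen from $1$, or equally from the mirror image $e^{2\mathrm i\varphi}$. For fixed $z$, the Poisson formula in the half-plane that does not contain $z$ gives
$$\mathbb E\big[\log|S-z|\,\big|\,\varphi\big]=\max\big(\log|1-z|,\ \log|e^{2\mathrm i\varphi}-z|\big).$$
The second term averages to $\max(0,\log|z|)$. Hence $\mathbb E\log|S-S'|\ge\mathbb E\max(0,\log|S'|)>0$.

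The moment $\mathbb E|S|^{1/2}$ is finite, because $|S|$ is at most the reciprocal sine of the angle between the lines. Also $\sup_z\mathbb E|S-z|^{-1/2}<\infty$, because $S$ lies on a random line through a point at distance at least $1/2$ from $z$. So $\mu\mapsto\mathbb E|S-S'|^{-\mu}$ is finite near $0$, where it has value $1$ and negative derivative. ∎

We also use an elementary bound. The smallest singular value of an $r\times r$ matrix is at least $r^{-1/2}$ times the least distance from a row to the span of the others. Under **A2**, any $r$ fixed rows $\mathcal J$ therefore satisfy
$$\Pr\big(\sigma(U_{\mathcal J})\le\zeta\big)\le r^{3/2}\zeta/\varsigma.\tag{12}$$

*Proof (Theorem 2).* In both constructions, node $i$ contributes at most two projections, each contained in $\Omega(i)$. Given a placement, set $x=0$ on the common coordinates. For each edge $v$, set $x_v=\langle u_v,\theta_i\rangle$ for one of its ends $i$. Then $\sum_i\|x_{\Omega(i)}-U_{\Omega(i)}\theta_i\|^2=\mathcal E$.

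By (3), $\|x-U\theta^*\|\le\kappa\sqrt{2\mathcal E}$ for some $\theta^*$. So $\|U_{\Omega(i)}(\theta_i-\theta^*)\|\le(\sqrt2\kappa+1)\sqrt{\mathcal E}$ for every node. For any two nodes $i,j$ this gives
$$\sqrt2\,\kappa+1\ge\frac{\|\theta_i-\theta_j\|}{2\sqrt{\mathcal E}}\min\{\sigma(U_{\Omega(i)}),\sigma(U_{\Omega(j)})\}.\tag{13}$$
By (12), (13) and Markov's inequality, it suffices to find two fixed nodes for which $\mathbb E\big(\sqrt{\mathcal E}/\|\theta_i-\theta_j\|\big)^\mu$ is exponentially small, in $k$ for (a) and in $kd$ for (b).

*(a)* Join $A_0$ and $B_0$ by two edges, and build a ladder of length $k$ on them. This gives $m=r+4k$. Each of the $2k$ nodes below the last level has four edges. Let it contribute two projections, formed by two different triples of its edges together with the common coordinates. The last level contributes none. Then $N=m-r$, and each projection has $r+1$ coordinates.

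Suppose a vector agrees exactly with all these projections. The two projections at a node share $r$ coordinates, so they have the same coefficient vector. The nodes $A_0$ and $B_0$ also share $r$ coordinates. Each later node shares $r$ coordinates with the previous level. All coefficient vectors are therefore equal, and the vector lies in $\mathbb U$. By [2, Theorem 1], an identifying pattern with these sizes is minimal.

Place $A_0$ and $B_0$ at unit distance, and place the ladder at no cost. Only the first two edges contribute to $\mathcal E$. For the nodes $A_{k-1}$ and $B_{k-1}$, Lemma 6 bounds the required moment by $C\beta^{k-1}$.

*(b)* Let $\Gamma_0$ consist of a *ground* node $g$ and an *output* node, joined by three edges. To form $\Gamma_{d+1}$, take two copies of $\Gamma_d$ that share $g$, with outputs $O_1$ and $O_2$. For $a=1,2$, build a ladder of length $k$ on $(g,O_a)$ and attach a node $E_a$ to its last level. Finally, join a new output $O$ to $E_1$, $E_2$ and $g$.

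Each step adds $4k+3$ nodes and $8k+7$ edges, so $\Gamma_d$ has fewer than $2^d(8k+10)$ edges. The pattern consists of the sets $\Omega(i)$. All degrees are at least three, so $N\le m$.

We show by induction that every partition has at least $(2+\frac1{4k+3})(|\mathcal P|-1)$ edges between parts. This is clear for $\Gamma_0$. In $\Gamma_{d+1}$, suppose $a$ parts meet the two old copies and $b$ parts do not. The copies share $g$, so they supply at least $(2+\frac1{4k+3})(a-1)$ such edges.

Merge those $a$ parts into one. Since $b\le4k+3$, it remains to find $2b+1$ new edges between parts when $b\ge1$. Direct each edge from its older end to its newer end. In each of the $b$ parts, the oldest node receives at least two edges from outside. There is always one more edge:

- If $O$ lies in one of these $b$ parts, its edge from $g$ can be counted in addition.
- If $O$ lies in the merged part, some edge enters that part, because every node has a directed path to $O$.

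This proves $\rho\ge r+1/(4k+3)$.

Next we place $\Gamma_d$ with $\theta_g=0$ and with its output at unit distance from $0$. Let $\mathcal E_d$ be the energy. Given such placements of the two copies, extend them over the ladders and the nodes $E_a$ at no cost. Choose a unit vector $\theta_O$ orthogonal to the row of the edge $Og$. Then scale the whole of side $a$ by the factor $\eta_a$ that makes the edge $OE_a$ cost nothing.

One node in the last level of a ladder has norm at least $\|\theta_{A_k}-\theta_{B_k}\|/2$. Its edge to $E_a$, followed by the edge $OE_a$, gives
$$\|\theta_{E_a}\|\ge\tfrac12\|\theta_{A_k}-\theta_{B_k}\|\,|\cos\psi|,\qquad|\eta_a|\le\frac1{\|\theta_{E_a}\|\,|\cos\psi'|}.$$
Each of the angles $\psi,\psi'$ is uniform given the earlier placements. By Lemma 6, $\mathbb E|\eta_a|^\mu\le C\beta^k$ conditionally on the two copies. It follows that
$$\mathbb E\,\mathcal E_{d+1}^{\mu/2}\le2C\beta^k\,\mathbb E\,\mathcal E_d^{\mu/2}.$$
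For $k\ge k_0$ the factor is at most $\beta^{k/2}$. The required moment for the ground and the output is thus at most $C\beta^{kd/2}$. ∎

## V. Matrix Completion

We compare the number of candidate subspaces with the probability that one candidate fits the data. Theorem 1 shows that few candidates are close to $\mathbb U$ on most projections. Each projection on which a candidate is far from $\mathbb U$ gives an independent chance to reject it.

*Proof (Theorem 3).* Let $K=\exp\big(C\gamma^{-1}\log^5\frac{mNR}{\alpha\varsigma}\big)$ with $C$ large, and let $J=\lceil2\gamma^{-1}\log(2N)\rceil$. Since $\rho_0\le r+1$, we have $r\le1/\gamma$. So $K$ exceeds each of $8mNR/\alpha$, $m^r$, $J$ and $N^{4/\gamma}$.

By Carathéodory's theorem, we may assume that **A4** uses at most $N+1$ groups. By Theorem 1 and (12), the following hold with probability at least $1-\alpha/2$:

- Every group has $\kappa\le K$.
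- Every $r$ rows $\mathcal J$ have $\sigma(U_{\mathcal J})\ge1/K$.
- $\|U\|\le K$.

Fix such a $U$. Let $a_i\in\mathbb R^m$ be a unit normal of $\mathbb U_i$, padded with zeros.

Write any $x\in\mathbb R^m$ as $U\theta+x^\perp$ with $x^\perp\perp\mathbb U$. For every group $\mathcal G$ and every $r$ rows $\mathcal J$, we have $\|x^\perp\|\le K\sqrt N\max_{i\in\mathcal G}|a_i^{\mathsf T}x|$ and $\|\theta\|\le K(\|x_{\mathcal J}\|+\|x^\perp\|)$. Hence
$$\|x\|\le K^2\|x_{\mathcal J}\|+K^4\max_{i\in\mathcal G}|a_i^{\mathsf T}x|.\tag{14}$$

A *candidate* is an $m\times r$ matrix $V$ with entries in $[-1,1]$ and with $V_{\mathcal J}=\mathrm{Id}$ for some $r$ rows $\mathcal J$. Every $r$-dimensional subspace has such a basis, obtained from an $r\times r$ minor of largest absolute value. So every $X'$ in the theorem equals $VX'_{\mathcal J}$ for some candidate. We then say that $V$ *fits*.

Let $n_i$ be the least nonnegative integer with $\|V^{\mathsf T}a_i\|\le\epsilon K^{n_i}$. Suppose first that all $n_i<18J$. Apply (14) to each column of $X'-X$, using $r$ of its observed rows. This gives $\|X'-X\|_F\le\epsilon K^{18J+6}$, which is the claimed bound. It remains to show that, with probability at least $1-\alpha/2$, no candidate with $\max_in_i\ge18J$ fits.

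*Choosing a scale.* For such a candidate, put $\phi(j)=\sum_i(n_i-j)_+$. Then
$$\phi(9J)\ge\tfrac12\max_in_i\ge\frac{\phi(0)}{2N}\ge(1-\gamma/2)^J\phi(0).$$
So for some $j\in\{0,9,\dots,9(J-1)\}$, the numbers $\nu_i=(n_i-j)_+$ and their sum $\phi$ satisfy
$$\sum_i(\nu_i-9)_+\ge(1-\gamma/2)\,\phi,\qquad\phi\ge9J\ge20/\gamma.\tag{15}$$
Fix $j$, $\mathcal J$ and a vector $\nu$ that satisfies (15). Consider all candidates with these parameters.

*Covering.* By **A4**, some group $\mathcal G$ has $\sum_{i\in\mathcal G}\nu_i\le\phi/\rho_0$. The vector $V^{\mathsf T}a_i$ lies in a ball of radius $\epsilon K^{j+\nu_i}$ in $\mathbb R^r$. This ball can be covered by at most $K^{r\nu_i}$ balls of radius $\epsilon K^{j+1}$.

Using these covers for $i\in\mathcal G$ divides the candidates into at most $K^{r\phi/\rho_0}=K^{(1-\gamma)\phi}$ cells. Two candidates in one cell agree on $\mathcal J$. By (14), they differ by at most $2\epsilon K^{j+5}$ in operator norm. Choose a candidate $\tilde V$ in each nonempty cell. These choices do not depend on $y_1,\dots,y_N$.

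*Rejecting a cell.* Let $b_i\in\mathbb R^m$ be a unit vector supported on $\Omega_i$ with $\tilde V^{\mathsf T}b_i=0$. If some candidate in the cell fits, then for every $i$,
$$|b_i^{\mathsf T}Uy_i|\le\sqrt m\,\epsilon+2R\,\epsilon K^{j+5}\le\epsilon K^{j+6}.\tag{16}$$
Let $\psi_i$ be the angle between $a_i$ and $b_i$. Then $\|\tilde V^{\mathsf T}a_i\|\le K\sin\psi_i$ and $\|U^{\mathsf T}b_i\|\ge K^{-1}\sin\psi_i$. When $\nu_i\ge1$, the Gaussian variable in (16) therefore has standard deviation at least $\epsilon K^{j+\nu_i-3}$.

So (16) has probability at most $K^{-(\nu_i-9)_+}$. These events are independent. By (15), the cell contains a fitting candidate with probability at most $K^{-(1-\gamma/2)\phi}$.

*Summing.* All the cells together contribute at most $K^{-\gamma\phi/2}$. At most $N^\phi\le K^{\gamma\phi/4}$ vectors $\nu$ have sum $\phi$. The total failure probability is thus at most
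$$J\,m^r\sum_{\phi\ge20/\gamma}K^{-\gamma\phi/4}\le2K^{-3}\le\alpha/2.\qquad∎$$

## VI. Conclusions

The strength of a sampling pattern controls both identifiability and worst-case stability. At the threshold $\rho=r$, noise can be amplified exponentially. Above it, the worst-case number of digits lost is proportional to $1/\gamma$, up to logarithmic factors, for each fixed $r\ge2$. This answers the question raised in [1], and it extends the block sampling conditions of [3] to noisy data at the price of a margin.

Two questions remain open. At a constant margin our upper bound on $\kappa$ is quasi-polynomial, with large constants, while our lower bound is polynomial. We do not know whether a polynomial bound always holds. Also, Theorem 3 certifies any bounded completion that fits the data, but it does not give an efficient way to find one.
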